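\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\B{\mathcal{B}}
\def\Nor{\mathcal{N}}
\def\I{\mathrm{I}}
\def\m{\mathrm{m}}
\def\e{\varepsilon}
\def\vp{\varphi}
\def\1{\mathbf{1}}
\def\tr{\mathrm{tr}}

\begin{document}

\begin{frontmatter}

\title{Automatic Removal of Redundant Clusters\\ in Cross-Entropy Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

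\begin{abstract}
Cross-entropy clustering (CEC) is started with too many clusters and is expected to lose the redundant ones during a local minimization of its cost. We prove that the cost has the property which this requires: {\em no division of a Gaussian into two or more clusters is a local minimum}, in any dimension and for any number of clusters.

The result is stable, uniformly in the dimension $N$. Consider a sample of size at least $CN^2\ln(2N)$ from a mixture of Gaussians with arbitrary covariances and small pairwise overlaps. Every locally optimal partition with no small clusters, whose cost exceeds that of the true model by at most a given constant, has the right number of clusters and nearly coincides with the true partition. Lloyd's algorithm with small random shakes, started from a list of Gaussians which misses no component, reaches the right number of clusters after a bounded number of passes over the data.
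\end{abstract}

\begin{keyword}
clustering \sep cross-entropy \sep number of clusters \sep local minima
\end{keyword}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{Motivation}

Most clustering methods have to be told how many clusters to look for. If k-means is given more centers than there are groups in the data, it uses them to cut the groups into pieces. If EM is given too many densities, it can keep several copies of one of them without any loss of likelihood.

Cross-entropy clustering (CEC) was proposed by Tabor and Spurek \cite{TS} as a method which corrects such an excess by itself. Its Gaussian version looks for a partition $(U_i)_{i=1}^k$ with a small value of
$$
\sum_{i=1}^k p_i\Big(-\ln p_i+\frac12\ln\det\Sigma_i\Big),
$$
where $p_i$ is the fraction of the data in $U_i$ and $\Sigma_i$ is its covariance. One starts with a large $k$, lowers this cost by Lloyd's or Hartigan's method, and discards a cluster once it holds less than a few percent of the data. In the experiments of \cite{TS} the redundant clusters shrink and disappear. The same cost underlies classification EM \cite{CG}, for which a similar effect was reported in \cite{BG}. With a fixed covariance it is the cost of entropy-constrained quantization \cite{CLG}.

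The existing explanations concern {\em global} minima. Gallegos and Ritter \cite{GR} prove the consistency of optimal parameters. Rajkowski \cite{Ra} shows that, for a fixed covariance and bounded data, the most probable partitions in a Dirichlet process mixture approach the global minima. Closest to our question is the work of Dumont \cite{Du}, who proves, for compact families of densities bounded away from zero and infinity, that the global minimum has finitely many clusters and that their number can be consistently estimated.

However, the algorithms are local. For a single Gaussian it is immediate from Gibbs' inequality that one cluster is globally optimal. This does not exclude a stable arrangement of, say, seven cells, which every small change makes worse. Such arrangements would stop the reduction, and to our knowledge they have not been ruled out even for a single Gaussian.

For other costs they do occur. Local minima of k-means \cite{QZC} and of the mixture likelihood with fixed weights \cite{CSXZ} can spend several centers on one component, and Mena \cite{Me} shows that an entropic transport cost excludes some configurations of this kind. Dasgupta and Schulman \cite{DS} get rid of surplus centers by an explicit selection step. For gradient EM with too many densities, convergence to the true density is known for one Gaussian \cite{XFD} and for mixtures whose separation grows with the dimension \cite{ZXFD}, in both cases with known identity covariances; see \cite{EM1} for EM on the line. These convergence results concern soft assignments, for which the optimum may contain repeated components.

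In this paper we show that the cost of CEC has no stable arrangements of this kind, and deduce that local minimization finds the number of components of a separated Gaussian mixture. The covariances are unknown and arbitrary. Separation is measured by overlap alone, so it is affine invariant and allows parallel flat clusters as well as clusters with a common mean.

\subsection{Main idea}

The fixed points of Lloyd's algorithm are partitions bounded by quadrics, and we do not try to classify them. Instead we move the whole partition by a random homothety close to the identity,
\begin{equation}\label{Az}
A_z(x):=\sqrt{1-\rho^2}\,x+\rho z ,
\end{equation}
where $\rho$ is small and $z$ is standard normal. If $x$ is standard normal, then so is $A_z(x)$. This has two consequences.
{\em
\begin{itemize}
\item If the clusters and the likelihood ratios of their densities are moved together, then the cost, written in a suitable form, does not change on average.
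\item After the move the weights of the clusters are no longer optimal, because a proper piece of a Gaussian is not a Gaussian. Correcting them gives a strict gain.
\end{itemize}}
The gain is at least a power of $\rho$, whereas the probability of a large move is smaller than every power of $\rho$. So some small move lowers the cost.

This averaging can be viewed as one step of Eldan's stochastic localization \cite{El} of the Gaussian measure. Translations are also a known test of stability for Gaussian isoperimetric partitions, see \cite{MN}. Our argument uses no second variation, and therefore applies to degenerate fixed points as well.

\subsection{Contents of the paper}

In the next section we fix the notation and collect estimates for Gaussian densities. In the third section we prove that a Gaussian has no locally optimal division into $k\geq 2$ clusters (Theorem \ref{one}). This holds for full, spherical, diagonal and fixed covariances. For a fixed covariance we extend the result to strongly log-concave data, with a sharp condition on the scale (Theorem \ref{fixed}).

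The last section deals with finite samples from mixtures. Theorem \ref{land} shows that a clustering of moderate cost with a redundant cluster can be improved by a fixed amount by moving a small fraction of the points. The move is explicit and requires no knowledge of the mixture. We then obtain the right number of clusters for Hartigan's approach (Corollary \ref{hart}) and for Lloyd's (Theorem \ref{alg}).

Let us also say what is not proved. Our constants do not depend on the dimension, but we do not compute them, and the required separation may be large. Moreover, unstable fixed points exist. We leave them by small random moves, and we do not show that the unperturbed Lloyd's iteration avoids them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cross-entropy}

\subsection{Codes and partitions}

\begin{definition}
A {\em Gaussian family} $\F$ is the set of all normal densities $\Nor(\m,\Sigma)$ on $\R^N$ such that $\m\in\R^N$ and $\Sigma^{-1}$ belongs to a given nonempty, convex and relatively closed set of positive definite matrices.
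\end{definition}

This includes all the Gaussian models of \cite{TS}: the family $\G$ of all normal densities, the spherical densities, and the family $\G_\Sigma$ with fixed covariance $\Sigma$. An affine change of coordinates takes a Gaussian family to a Gaussian family.

A {\em code of length $k$} is a sequence $f=(f_i)_{i=1}^k$, where $f_i=p_ig_i$, $g_i\in\F$, $p_i>0$ and $\sum_i p_i=1$. Given a probability measure $\mu$ with finite second moment and a partition $U=(U_i)_{i=1}^k$, we put
$$
H(U,f):=\sum_{i=1}^k\int_{U_i}-\ln f_i\,d\mu,\quad
h(U):=\inf_f H(U,f),\quad H(f):=\min_U H(U,f).
$$
Hartigan's method works with the cost $h$ of a partition, and Lloyd's method with the cost $H$ of a code.

The {\em cells} of a finite sequence of functions are defined by assigning each point to the first index at which the maximum is attained. The minimum in $H(f)$ is attained by the cells of $f$. If the restriction of $\mu$ to each $U_i$ has positive mass and nonsingular covariance, then the infimum in $h(U)$ is attained, with $p_i=\mu(U_i)$ and with $g_i$ the maximum likelihood density. We call this the code {\em fitted} to $U$.

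Two codes are close if their weights, means and covariances are close. Two partitions are close if $\sum_i\mu(U_i\setminus U_i')$ is small.

\begin{observation}\label{cells}
Let $f$ be fitted to $U$ and let $i\neq i'$. If $W\subset U_i\cap\{f_{i'}\geq f_i\}$ and $0<\mu(W)<\mu(U_i)$, then moving $W$ from $U_i$ to $U_{i'}$ strictly decreases $h$.
\end{observation}

\begin{proof}
The move does not increase $H(\cdot,f)$. Afterwards the weights of $f$ differ from the masses of the clusters, and correcting them gives a strict decrease.
\end{proof}

Thus a locally optimal partition coincides $\mu$-almost everywhere with the cells of its fitted code.

\subsection{Estimates for Gaussian families}

By $\gamma$ we denote the standard Gaussian measure, by $\vp$ its density, and by $\|\cdot\|$ the norm of $L^2(\gamma)$. For a density $g$ we write $\|P\|_g^2=\int P^2g$. A {\em quadratic} is a polynomial of degree at most two. Unless stated otherwise, {\em constants do not depend on the dimension}.

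We use two known facts. By hypercontractivity \cite{Ja}, a polynomial $S$ of degree at most $d$ satisfies
\begin{equation}\label{hyp}
\|S\|_{L^q(\gamma)}\leq (q-1)^{d/2}\|S\|\quad\mbox{for }q\geq2 .
\end{equation}
By the Carbery--Wright inequality \cite{CW}, there is an absolute constant $C_0$ such that every nonzero quadratic $P$ satisfies
\begin{equation}\label{cw}
\gamma\big(|P|\leq t\|P\|\big)\leq C_0\sqrt t\quad\mbox{for }t>0 .
\end{equation}
We also note that the inequalities of Jensen and Cauchy--Schwarz give
\begin{equation}\label{jen}
\int_W e^Qd\gamma\geq t\,e^{-\|Q\|/\sqrt t}\quad\mbox{whenever }\gamma(W)\geq t>0 .
\end{equation}

For $r\geq1$ let $\B_r$ be the set of quadratics $Q$ with $\|Q\|\leq r$ and $\nabla^2Q\preceq(1-1/r)\I$.

\begin{lemma}\label{hold}
If $Q\in\B_r$, then $\int|F|e^Qd\gamma\leq C(r)\|F\|_{L^{r+1}(\gamma)}$ for every measurable $F$.
\end{lemma}

\begin{proof}
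Write $Q(x)=c+v^Tx+\frac12(x^TMx-\tr M)$ with $M$ symmetric, and let $\lambda_a$ be the eigenvalues of $M$. Then $\|Q\|^2=c^2+|v|^2+\frac12\sum_a\lambda_a^2$, and for $M\prec\I$
\begin{equation}\label{mgf}
\ln\int e^Qd\gamma=c+\frac12v^T(\I-M)^{-1}v+\frac12\sum_a\big(-\lambda_a-\ln(1-\lambda_a)\big).
\end{equation}
We have $0\leq-\lambda-\ln(1-\lambda)\leq\lambda^2/(1-\lambda)$ for $\lambda<1$. The Hessian of $(1+1/r)Q$ is at most $(1-1/r^2)\I$, so \eqref{mgf} bounds $\int e^{(1+1/r)Q}d\gamma$ in terms of $r$. It remains to apply H\"older's inequality.
\end{proof}

We measure overlap by the Bhattacharyya distance
$$
\Delta(f,g):=-\ln\int\sqrt{fg}.
$$
It is affine invariant, and for densities it tends to infinity exactly when the total variation distance tends to one. We also use it for subdensities, so that $\Delta(pg,g')=\Delta(g,g')-\frac12\ln p$. If $g=\Nor(\m,\Sigma)$ and $\sigma_a$ are the eigenvalues of $\Sigma$, then
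\begin{equation}\label{bha}
\Delta(g,\vp)=\frac14\m^T(\I+\Sigma)^{-1}\m+\frac12\sum_a\ln\cosh\Big(\frac{\ln\sigma_a}2\Big).
\end{equation}
Since $\ln\cosh u\geq|u|-\ln2$, the number $\Lambda(g):=\max\{e,|\m|,\sigma_{\max},1/\sigma_{\min}\}$ satisfies
\begin{equation}\label{Lam}
\ln\Lambda(g)\leq C\,(1+\Delta(g,\vp))
\end{equation}
with an absolute constant $C$.

\begin{lemma}\label{comp}
For every $r$ there is $C=C(r)$ such that for all normal densities $g,g',g''$ and all $p\in(0,1]$:

a) if $\Delta(pg,\vp)\leq r$, then $\ln(pg/\vp)\in\B_C$;

b) if $\Delta(g,g')\leq r$, then $\|P\|_g\leq C\|P\|_{g'}$ for every quadratic $P$;

c) if $\Delta(g,g'')\leq r$ and $\Delta(g',g'')\leq r$, then $\Delta(g,g')\leq C$.
\end{lemma}

\begin{proof}
a) By \eqref{bha} and \eqref{Lam}, both $\Lambda(g)$ and $\sum_a\ln^2\sigma_a$ are bounded. For $Q=\ln(pg/\vp)$ we have $M=\I-\Sigma^{-1}$ and $v=\Sigma^{-1}\m$. Hence $|v|$ and $\sum_a\lambda_a^2$ are bounded, and $M\preceq(1-1/\Lambda(g))\I$. Finally $c$ is bounded by \eqref{mgf}, because $\int e^Qd\gamma=p\in[e^{-2r},1]$.

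b) We may assume that $g'=\vp$. We then apply a), Lemma \ref{hold} with $F=P^2$, and \eqref{hyp}.

c) We may assume that $g''=\vp$. By Jensen's inequality
$$
2\Delta(g,g')\leq\int g\ln(g/g')\leq\|\ln(g/\vp)-\ln(g'/\vp)\|_g ,
$$
which is bounded by a) and b).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Many clusters in one Gaussian}

\subsection{Basic idea}

Let $\mu=\gamma$. For a partition $V=(V_i)$ of $\R^N$ and quadratics $Q=(Q_i)$ we put
$$
J(V,Q):=\int\sum_{i=1}^k\Big(e^{Q_i}-\1_{V_i}\cdot(1+Q_i)\Big)d\gamma .
$$
The integrand is nonnegative. Let $Z=\sum_i\int e^{Q_i}d\gamma$ be finite and let $f_i=\vp e^{Q_i}/Z$. Since $\ln Z\leq Z-1$, we get
\begin{equation}\label{HJ}
H(V,f)\leq-\int\ln\vp\,d\gamma+J(V,Q),\quad\mbox{with equality if }Z=1 .
\end{equation}
So it is enough to decrease $J$, with no regard to normalization.

With $A_z$ given by \eqref{Az}, the Ornstein--Uhlenbeck operator is
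$$
T_\rho F(z):=\int F(A_zx)\,d\gamma(x).
$$
It is symmetric with respect to $\gamma$, preserves integrals, contracts every $L^q(\gamma)$, and multiplies Hermite polynomials of degree $l$ by $\rho^l$. We put $V_i^z:=A_z^{-1}(V_i)$ and $Q_i^z:=Q_i\circ A_z$. Since $J(V^z,Q^z)$ is the value at $z$ of $T_\rho$ applied to the integrand of $J(V,Q)$, we have
\begin{equation}\label{mart}
\int J(V^z,Q^z)\,d\gamma(z)=J(V,Q).
\end{equation}

\begin{observation}\label{closed}
If $\vp\in\F$ and $\vp e^{Q_i}$ is a multiple of a density in $\F$, then so is $\vp e^{Q_i^z}$.
\end{observation}

\begin{proof}
The inverse covariance changes from $\Sigma^{-1}$ to $(1-\rho^2)\Sigma^{-1}+\rho^2\I$.
\end{proof}

\subsection{Absence of local minima}

To turn \eqref{mart} into a uniform gain we need to tell a cell from its Gaussian by a polynomial of bounded degree. We reduce this to a fact about measures on the line.

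\begin{lemma}\label{mom}
For all $B,t>0$ there is an integer $d\geq1$ with the following property. Let $\nu_1,\nu_2$ be measures on $\R$, of mass at most $B$, such that $\int|u|^ld\nu_i(u)\leq(Bl)^l$ for all $l\geq1$. If $\nu_1((0,\infty))=0$ and $\nu_2([t,\infty))\geq t$, then for some $0\leq l\leq d$ their $l$-th moments differ by at least $1/d$.
\end{lemma}

\begin{proof}
Otherwise take a counterexample for every $d$. By the moment bounds a subsequence of these pairs converges weakly, together with all moments. The two limits have equal moments and a finite exponential moment, so they are equal. But the first vanishes on the open set $(0,\infty)$, and the second gives mass at least $t$ to the closed set $[t,\infty)$.
\end{proof}

The next proposition is the main step of the paper.

\begin{proposition}\label{key}
For all $r\geq1$ and $\e,\delta>0$ there are $\rho,\kappa\in(0,1)$ such that the following holds in every dimension. Let $k\geq2$ and let $Q_1,\ldots,Q_k\in\B_r$ have cells $V_i$ with $\gamma(V_i)\geq\e$ for all $i$. Then for every $z$ in a set of $\gamma$-measure at least $\kappa$ one can add a constant to $Q_1^z$ so that the resulting sequence $Q'=(Q_1^z+\mathrm{const},Q_2^z,\ldots,Q_k^z)$ satisfies
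$$
J(V^z,Q')\leq J(V,Q)-\kappa ,
$$
and moreover $\|Q_i'-Q_i\|\leq\delta$ and $\gamma(V_i\setminus V_i^z)\leq\delta$ for all $i$.
\end{proposition}

\begin{proof}
We may assume that $\delta\leq\e/2$. Below $c,C,d$ are positive constants which depend only on $r$ and $\e$. We have $k\leq1/\e$, and so $J:=J(V,Q)\leq C$ by Lemma \ref{hold}.

\smallskip
{\em Step 1: a test polynomial.} The $Q_i$ are distinct, as their cells are nonempty. The quadratic $P=(Q_2-Q_1)/\|Q_2-Q_1\|$ is nonpositive on $V_1$ and nonnegative on $V_2$. By \eqref{cw} we have $\gamma(P\geq t)\geq\e/2$ for $t=(\e/(2C_0))^2$. Hence $\int_{\{P\geq t\}}e^{Q_1}d\gamma\geq c$ by \eqref{jen}.

Let $\nu_1,\nu_2$ be the images under $P$ of the measures $\1_{V_1}\gamma$ and $e^{Q_1}\gamma$. By \eqref{hyp} and Lemma \ref{hold} they satisfy the moment bounds of Lemma \ref{mom}. So for some $l\leq d$ the polynomial $S=P^l$ satisfies
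\begin{equation}\label{test}
\Big|\int S\cdot(\1_{V_1}-e^{Q_1})\,d\gamma\Big|\geq\frac1d,\qquad \deg S\leq2d,\qquad\|S\|\leq C .
\end{equation}

{\em Step 2: the weight of the first cluster becomes wrong.} For $\rho\in(0,1)$ consider the positive functions
$$
a(z):=\gamma(V_1^z)=T_\rho\1_{V_1}(z),\qquad b(z):=\int e^{Q_1^z}d\gamma=T_\rho e^{Q_1}(z).
$$
Let $S_\rho$ be the polynomial with $T_\rho S_\rho=S$. It has degree at most $2d$, and $\|S_\rho\|\leq C\rho^{-2d}$. By symmetry of $T_\rho$, Lemma \ref{hold} and \eqref{hyp},
$$
\int S_\rho^2\,b\,d\gamma=\int T_\rho(S_\rho^2)\,e^{Q_1}d\gamma\leq C\|S_\rho^2\|_{L^{r+1}(\gamma)}\leq C\|S_\rho\|^2 .
$$
Since $a\leq1$, symmetry and \eqref{test} give
$$
\frac1{d^2}\leq\Big(\int S_\rho\cdot(a-b)\,d\gamma\Big)^2\leq\|\sqrt a-\sqrt b\|^2\cdot2\int S_\rho^2\cdot(a+b)\,d\gamma ,
$$
and consequently
\begin{equation}\label{gain}
\|\sqrt a-\sqrt b\|^2\geq c\rho^{4d}.
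\end{equation}

{\em Step 3: the move is small.} Let now $P$ be any nonzero quadratic. The function $(x,z)\mapsto P(A_zx)-P(x)$ is a quadratic on $\R^{2N}$, and the square of its $L^2(\gamma\otimes\gamma)$ norm is
$$
2\|P\|^2-2\int P\cdot T_{\sqrt{1-\rho^2}}P\,d\gamma\leq2\rho^2\|P\|^2 .
$$
By Jensen's inequality and \eqref{hyp}, $\int\|P\circ A_z-P\|^qd\gamma(z)\leq(2q\rho\|P\|)^q$ for $q\geq2$. Let $E$ be the set of those $z$ for which
$$
\|P\circ A_z-P\|\leq\sqrt\rho\,\|P\|
$$
holds for all $P$ of the form $Q_i$ or $Q_i-Q_{i'}$. Markov's inequality with $q=8d+2$ yields
\begin{equation}\label{bad}
\gamma(\R^N\setminus E)\leq C\rho^{4d+1}.
\end{equation}

Let $z\in E$ and $P=Q_i-Q_{i'}$, where $i\neq i'$. The signs of $P$ and $P\circ A_z$ can differ only where $|P|\leq\rho^{1/4}\|P\|$ or $|P\circ A_z-P|\geq\rho^{1/4}\|P\|$. By \eqref{cw} and Chebyshev's inequality this set has measure at most $C_0\rho^{1/8}+\rho^{1/2}$. Thus for all sufficiently small $\rho$ and all $z\in E$,
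$$
\gamma(V_i\setminus V_i^z)\leq\delta,\qquad\|Q_i^z-Q_i\|\leq\delta/2 .
$$
In particular $\e/2\leq a(z)\leq1$. Also $Q_1^z\in\B_{2r}$, so $e^{-2r}\leq b(z)\leq C$. Therefore $|\ln(a/b)|\leq C_1$ on $E$, where $C_1=C_1(r,\e)$. We put $s:=\min\{1,\delta/(2C_1)\}$. This number does not depend on $\rho$.

\smallskip
{\em Step 4: correcting the weight.} For every $z$ we define $Q'$ by adding $s\ln(a(z)/b(z))$ to $Q_1^z$. On $E$ both closeness conditions then hold.

Adding $\lambda$ to $Q_1^z$ changes $J(V^z,Q^z)$ by $b(e^\lambda-1)-a\lambda$. This is a convex function of $\lambda$, which vanishes at $0$ and at $\lambda=\ln(a/b)$ equals
$$
a-b-a\ln(a/b)\leq-(\sqrt a-\sqrt b)^2 .
$$
Hence $J(V^z,Q')\leq J(V^z,Q^z)-s(\sqrt a-\sqrt b)^2$. By \eqref{mart} and \eqref{gain},
$$
\int J(V^z,Q')\,d\gamma(z)\leq J-2\eta,\qquad\mbox{where }\eta:=sc\rho^{4d}/2 .
$$
The integrand is nonnegative. By Markov's inequality it is at most $J-\eta$ on a set of measure at least $\eta/J\geq\eta/C$. By \eqref{bad} we can fix $\rho$ so small that the intersection of this set with $E$ has measure at least $\eta/(2C)$. We take $\kappa=\min\{\eta,\eta/(2C)\}$.
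\end{proof}

\begin{theorem}\label{one}
Let $\F$ be a Gaussian family, let the density of $\mu$ belong to $\F$, and let $k\geq2$. Then $H$ has no local minimum among the codes of length $k$, and $h$ has no local minimum among the partitions into $k$ sets of positive measure.
\end{theorem}

\begin{proof}
We may assume that $\mu=\gamma$. Let $f$ be a code. If one of its cells has measure zero, then decreasing the corresponding weight slightly and renormalizing decreases $H(f)$. Otherwise Proposition \ref{key} applies to $Q_i=\ln(f_i/\vp)$, with suitable $r,\e$ and arbitrarily small $\delta$. By Observation \ref{closed} the functions $\vp e^{Q_i'}$ form after normalization a code $f'$, which tends to $f$ as $\delta\to0$. By \eqref{HJ},
$$
\max\{H(f'),h(V^z)\}\leq H(V^z,f')<H(V,f)=H(f).
$$
This proves the first claim. If a partition $U$ were a local minimum, then by Observation \ref{cells} it would coincide with the cells $V$ of its fitted code $f$. So $h(U)=H(f)$, and the same inequality gives a contradiction.
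\end{proof}

\begin{example}
The partition of $\R$ into two half-lines at $0$ is a fixed point of Lloyd's algorithm for $\Nor(0,1)$. Thus local minima cannot be replaced by fixed points in Theorem \ref{one}. For k-means with two centers the same partition is the global minimum.
\end{example}

\subsection{Fixed covariance}

For the family $\G_\Sigma$ the data need not be Gaussian. It suffices that they are less spread out than the coding densities. By Caffarelli's contraction theorem \cite{Ca}, the assumption below holds for every density $e^{-\Psi}$ such that $\Psi(x)-\frac12x^T\Sigma^{-1}x$ is convex.

\begin{theorem}\label{fixed}
Let $\mu$ be an absolutely continuous measure which is the image of $\Nor(0,\Sigma)$ under a map $\Phi$ that is $1$-Lipschitz for the norm $(x^T\Sigma^{-1}x)^{1/2}$. Then both conclusions of Theorem \ref{one} hold for $\F=\G_\Sigma$ and every $k\geq2$.
\end{theorem}

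\begin{proof}
We may assume that $\Sigma=\I$ and that $\mu$ has mean zero. We first compare $\mu$ with its smoothing, by an argument familiar from Stein's method (cf.\ \cite{Ch,Fa}). Let $G,G'$ be independent standard normal vectors and let $G_t=tG+\sqrt{1-t^2}G'$. For Lipschitz functions $F_1,F_2$ we have the classical identity
$$
\mathrm{Cov}(F_1(G),F_2(G))=\int_0^1\E\big[\nabla F_1(G_t)\cdot\nabla F_2(G)\big]dt .
$$
Applied to each coordinate, it gives for a smooth convex $u$ with bounded Hessian
$$
\int x\cdot\nabla u\,d\mu=\int_0^1\E\,\tr\big[\nabla^2u(\Phi(G))\,D\Phi(G)\,D\Phi(G_t)^T\big]dt\leq\int\tr\nabla^2u\,d\mu .
$$
If $\psi$ is convex and Lipschitz, then $u_t=T_{e^{-t}}\psi$ is such a function for $t>0$, and $\partial_tu_t=\tr\nabla^2u_t-x\cdot\nabla u_t$. So $\int u_t\,d\mu$ is nondecreasing, which implies
\begin{equation}\label{cx}
\iint\psi(A_zx)\,d\mu(x)\,d\gamma(z)\geq\int\psi\,d\mu .
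\end{equation}

As in Theorem \ref{one}, it is enough to consider a code $f_i=p_i\Nor(\m_i,\I)=\vp e^{Q_i}$ whose cells have positive measure. Then the means $\m_i$ are distinct. The $Q_i$ are affine, so \eqref{cx} applies to $\psi=\max_iQ_i$. Put $b=T_\rho\sum_ie^{Q_i}$ and consider the code $f_i^z=\vp e^{Q_i^z}/b(z)$. As $\int b\,d\gamma=1$, we obtain
$$
\int H(f^z)\,d\gamma(z)\leq H(f)+\int\ln b\,d\gamma\leq H(f)-\|1-\sqrt b\|^2 .
$$
We have $b\vp=\sum_ip_i\Nor(\rho\m_i,\I)$, and so $\int(|z|^2-N)(b-1)\,d\gamma=\rho^2\sum_ip_i|\m_i|^2$. By the Cauchy--Schwarz inequality, used as in Step 2 above, $\|1-\sqrt b\|^2\geq c\rho^4$, where now $c>0$ depends on $f$ and $N$.

Next, $H(f^z)\geq0$, because $f_i^z\leq1$, and $\gamma(|z|>\rho^{-1/2})=o(\rho^4)$. Hence for every small $\rho$ there is $z$ with $|z|\leq\rho^{-1/2}$ and $H(f^z)<H(f)$. As $\rho\to0$ these maps $A_z$ tend to the identity. Therefore $f^z\to f$, and by absolute continuity the cells of $f^z$ tend to those of $f$.
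\end{proof}

\begin{remark}
For a Gaussian $\mu$ with covariance $\Sigma_\mu$ the theorem applies when $\Sigma_\mu\preceq\Sigma$, and this is sharp. Indeed, let $\Sigma=\I$. A division into two parts with masses $p,1-p$ and means $\m_1,\m_2$ changes the cost by
$$
-p\ln p-(1-p)\ln(1-p)-\tfrac12p(1-p)|\m_1-\m_2|^2 .
$$
If $\Sigma_\mu$ has an eigenvalue $\sigma>1$, then for a distant half-space in the corresponding direction $|\m_1-\m_2|^2\sim2\sigma\ln(1/p)$, and the change is negative. The cells of a code of length two are half-spaces (or trivial), and over half-spaces the change tends to zero as $p\to0$ or $p\to1$. So the minimum over partitions into two sets is attained.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Clustering of Gaussian mixtures}

\subsection{The data}

Throughout this section we fix $\e\in(0,1/2]$, the fraction of the data below which a cluster is removed.\footnote{In \cite{TS} it is three percent. Some such rule is necessary, since for $\F=\G$ a cluster of at most $N$ points has cost $-\infty$.} All constants may depend on $\e$, and all codes and partitions have length at most $1/\e$.

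Let $Y$ be a sample of $n$ independent points from the mixture
\begin{equation}\label{mix}
\sum_{j=1}^{k_*}w_j\vp_j,\qquad\vp_j\in\F,\quad w_j\geq2\e .
\end{equation}
We call the mixture {\em $R$-separated} if $\Delta(\vp_j,\vp_{j'})\geq R$ for all $j\neq j'$. The costs $h$ and $H$ now refer to the empirical measure of $Y$.

Let $Y_j$ be the set of points drawn from $\vp_j$, and write $j(y)=j$ for $y\in Y_j$. By $\gamma_j$ we denote the measure with density $\vp_j$, and by $\hat\gamma_j$ the empirical probability measure of $Y_j$. Our reference level for the cost is
$$
h_0:=-\frac1n\sum_{y\in Y}\ln\vp_{j(y)}(y).
$$
Every partition which refines $(Y_j)$ has cost at most $h_0+\ln(1/\e)$, as we see by coding each cluster with the density of its component.

The {\em clusters} of a code are the intersections of its cells with $Y$. A code is {\em admissible} if each of its clusters has at least $\e n$ points. By a {\em region} we mean an intersection of at most $2/\e$ sets of the form $\{P>0\}$ or $\{P\geq0\}$, with $P$ quadratic. We put $\omega(x):=3x\ln(e/x)$. This function increases on $[0,1]$ from $0$ to $3$.

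\begin{definition}
Let $0<\theta\leq\e^2/6$. The sample is {\em $\theta$-regular} if the following conditions hold.
\begin{itemize}
\item[(R1)] We have $\theta n\geq N+1$ and $|Y_j|\geq\frac32\e n$ for all $j$, and any $N+1$ points of $Y$ are affinely independent.
\item[(R2)] For every $j$, every region $W$ and every quadratic $P$,
$$
\Big|\int_WP\,d\hat\gamma_j-\int_WP\,d\gamma_j\Big|\leq\theta\|P\|_{\vp_j}.
$$
\item[(R3)] For every $l\leq k_*$ and every normal density $g$ there is a normal density $\bar g\geq g/2$ such that for all $X\subset Y$
$$
\frac1n\sum_{y\in X}\Big(\ln\frac{g(y)}{\vp_{j(y)}(y)}+2\Delta(\bar g,\vp_{j(y)})\Big)\leq\omega\Big(\frac{|X|}n\Big)+\theta\big(1+\Delta(\bar g,\vp_l)\big).
$$
\end{itemize}
\end{definition}

By (R1), every partition into sets of at least $\e n/2$ points has a fitted code. The inequality $\bar g\geq g/2$ gives $\Delta(\bar g,g)\leq1$ and $\Delta(\bar g,\vp_l)\leq\Delta(g,\vp_l)+1$. Splitting according to the sign of $P$, we get from (R2), for every cell $W$ of a code,
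\begin{equation}\label{abs}
\int_W|P|\,d\hat\gamma_j\leq\Big(\sqrt{\hat\gamma_j(W)+\theta}+2\theta\Big)\|P\|_{\vp_j},\qquad\int|P|\,d\hat\gamma_j\leq2\|P\|_{\vp_j}.
\end{equation}

\begin{proposition}\label{reg}
For all $\theta\in(0,\e^2/6]$ and $\alpha\in(0,1)$ there is $C$ such that a sample of size $n\geq CN^2\ln(2N)$ is $\theta$-regular with probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
For large $C$, condition (R1) fails with probability at most $\alpha/3$, by Hoeffding's inequality. We condition on the labels $j(y)$ and assume that $|Y_j|\geq\frac32\e n$.

For (R2) we use standard tools \cite{BLM}. By homogeneity let $\|P\|_{\vp_j}\leq1$. For $u\geq1$ let $P_u$ be the truncation of $P$ to $[-u,u]$. For every probability measure $\nu$,
$$
\int_WP_u\,d\nu=\int_0^u\big(\nu(W\cap\{P>t\})-\nu(W\cap\{-P>t\})\big)dt .
$$
The sets on the right form a class of Vapnik--Chervonenkis dimension $O(N^2)$. So the expected supremum of $|\hat\gamma_j-\gamma_j|$ over this class is $O(N/\sqrt n)$.

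The remainder $|P-P_u|=(|P|-u)_+$ has $\gamma_j$-mean at most $1/u$. It is a $1$-Lipschitz function of $P$ which vanishes at zero, and $P$ ranges over the unit ball of a subspace of $L^2(\gamma_j)$ of dimension $O(N^2)$. By symmetrization and contraction, the expected supremum of its $\hat\gamma_j$-mean is at most $1/u+O(N/\sqrt n)$. Altogether the expected supremum of the left side of (R2) is at most $2/u+O(uN/\sqrt n)$. Choosing first $u$ and then $C$, we see from Markov's inequality that (R2) fails with probability at most $\alpha/3$.

For (R3) we use a union bound for square roots of likelihood ratios, as in \cite{BC}. Fix $l$ and choose coordinates in which $\vp_l=\vp$. Given $g=\Nor(\m,\Sigma)$, let $s=\lceil\ln\Lambda(g)\rceil$. We define $\bar g=\Nor(\bar\m,\bar\Sigma)$ by rounding the entries of $\m$ and of $(1+\frac1{2N})\Sigma$ to multiples of $e^{-s}/(100N^2)$. Then $(1+\frac1{4N})\Sigma\preceq\bar\Sigma\preceq(1+\frac1N)\Sigma$, and
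$$
\sup\ln\frac g{\bar g}=\frac12\ln\frac{\det\bar\Sigma}{\det\Sigma}+\frac12(\m-\bar\m)^T(\bar\Sigma-\Sigma)^{-1}(\m-\bar\m)\leq\frac12+\frac1{100}<\ln2 .
$$
For a given $s$, the number $K_s$ of possible densities $\bar g$ satisfies $\ln K_s=O(sN^2\ln(2N))$. Moreover $\Lambda(\bar g)\geq\Lambda(g)/2$, so $s=O(1+\Delta(\bar g,\vp_l))$ by \eqref{Lam}.

For a fixed $\bar g$ and a fixed nonempty set $X$ of sample indices, the sum
$$
\Xi=\sum_{y\in X}\Big(\frac12\ln\frac{\bar g(y)}{\vp_{j(y)}(y)}+\Delta(\bar g,\vp_{j(y)})\Big)
$$
satisfies $\E e^\Xi=1$. By Markov's inequality and a union bound, with probability at least $1-\alpha/3$ we have
$$
\Xi\leq\ln\binom n{|X|}+\ln K_s+s+\ln\frac{3nk_*}\alpha
$$
for all $l,s,\bar g$ and $X$. We multiply this by $2/n$ and use $g\leq2\bar g$ and $\ln\binom n{xn}\leq xn\ln(e/x)$. For large $C$ this gives (R3).
\end{proof}

\subsection{Clusterings of moderate cost}

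For a partition $U$ of $Y$, let $l(i)$ be the index of a component with the most points in $U_i$. A point $y\in U_i$ is called {\em stray} if $j(y)\neq l(i)$. We first show that it is expensive to have many stray points.

\begin{lemma}\label{pure}
For every $L\geq0$ there is $r(L)$, and for every $\tau\in(0,\e]$ there is $R(L,\tau)$, such that the following holds. Let the sample be $\theta$-regular, let $U$ be a partition into sets of at least $\e n/2$ points, and let $f$ be a code of the same length. Then:

a) $H(U,f)\geq h_0-4/\e$;

b) if $H(U,f)\leq h_0+L$, then $\Delta(f_i,\vp_{l(i)})\leq r(L)$ for all $i$;

c) if in addition the mixture is $R(L,\tau)$-separated, then there are at most $\tau n$ stray points, and $l$ takes all the values $1,\ldots,k_*$.
\end{lemma}

\begin{proof}
We apply (R3) to $g_i$, $l(i)$ and $X=U_i$. Put $\pi_{ij}=|U_i\cap Y_j|/n$ and $\Delta_{ij}=\Delta(\bar g_i,\vp_j)$. Summing over $i$ we get
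$$
H(U,f)-h_0\geq\sum_i\Big(\frac\e2\ln\frac1{p_i}+2\sum_j\pi_{ij}\Delta_{ij}-3-\theta(1+\Delta_{il(i)})\Big).
$$
Since $k_*\leq1/(2\e)$, we have $\pi_{il(i)}\geq\e^2\geq\theta$. Hence
\begin{equation}\label{bar}
\frac\e2\sum_i\ln\frac1{p_i}+\sum_{i,j}\pi_{ij}\Delta_{ij}\leq H(U,f)-h_0+\frac4\e .
\end{equation}
All terms on the left are nonnegative, which proves a).

Let $L'=L+4/\e$. In b) we obtain $\ln(1/p_i)\leq2L'/\e$ and $\Delta_{il(i)}\leq L'/\e^2$. As $\Delta(g_i,\bar g_i)\leq1$, the claim follows from Lemma \ref{comp}c).

If $\Delta_{ij}\leq L'/\tau$ for some $j\neq l(i)$, then Lemma \ref{comp}c) bounds $\Delta(\vp_j,\vp_{l(i)})$ in terms of $L$ and $\tau$. We take $R(L,\tau)$ larger than this bound. Then \eqref{bar} gives $\sum_i\sum_{j\neq l(i)}\pi_{ij}\leq\tau$. Finally, each $Y_j$ has more than $\tau n$ points, so not all of them are stray.
\end{proof}

\subsection{Decrease of the cost}

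The map \eqref{Az} is written in coordinates adapted to a component, which we do not know. However, two points of that component suffice to produce it. Given $\rho$, put
$$
\beta_0=\sqrt{1-\rho^2},\qquad\beta_{1,2}=\frac12\Big(1-\beta_0\pm\sqrt{(1-\beta_0)(1+3\beta_0)}\Big).
$$
Then $\beta_0+\beta_1+\beta_2=1$ and $\beta_1^2+\beta_2^2=\rho^2$. By the first equality, the map
$$
A(x)=\beta_0x+\beta_1\xi_1+\beta_2\xi_2
$$
does not depend on the choice of affine coordinates. By the second, if $\xi_1,\xi_2$ are independent with density $\vp_j$, then in coordinates in which $\vp_j=\vp$ we have $A=A_z$ with $z$ standard normal.

\begin{definition}
A {\em $\rho$-shake} of a code $f$ with clusters $(U_i)_{i=1}^k$ is the following random partition $U^*$ of $Y$. We choose a subset $I\subset\{1,\ldots,k\}$ uniformly, and two new independent points\footnote{Only a bounded number of shakes will be needed, so these points can be set aside in advance.} $\xi_1,\xi_2$ from the mixture. Every $y\in\bigcup_{i\in I}U_i$ is assigned to the first $i\in I$ which maximizes $f_i(A(y))$. The other points stay in their clusters.
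\end{definition}

\begin{theorem}\label{land}
For all $L\geq0$ and $\delta\in(0,\e/2]$ there are $\rho,\kappa,\theta,R>0$, depending only on $L,\delta,\e$, with the following property. Let the mixture \eqref{mix} be $R$-separated and the sample $\theta$-regular. Let $f$ be an admissible code of length $k$ with $H(f)\leq h_0+L$. Then $k\geq k_*$, and:

a) if $k=k_*$, then after renumbering, all but at most $\delta n$ points $y$ belong to the cluster with index $j(y)$;

b) if $k>k_*$, then with probability at least $\kappa$ a $\rho$-shake moves at most $\delta n$ points and satisfies $h(U^*)\leq H(f)-\kappa$.
\end{theorem}

\begin{proof}
Small numbers $\tau,\theta\leq\delta$ will be fixed at the end, and we take $R=R(L,\tau)$. By $C$ we denote constants depending only on $L,\delta,\e$. By $o(1)$ we denote quantities bounded in absolute value by a function of $L,\delta,\e,\tau,\theta$ which tends to zero as $\tau,\theta\to0$.

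Lemma \ref{pure}, applied to $f$ and its clusters $U$, gives $k\geq k_*$ and a). Let $k>k_*$. After renumbering the components we may assume that $I=\{i:l(i)=1\}$ has at least two elements. We choose coordinates in which $\vp_1=\vp$, and put
$$
X=\bigcup_{i\in I}U_i,\qquad w=\frac{|Y_1|}n\in[\e,1],\qquad Q_i=\ln\frac{f_i}{w\vp}\quad\mbox{for }i\in I .
$$
By Lemmas \ref{pure}b) and \ref{comp}a), $Q_i\in\B_r$ for some $r$ depending only on $L$ and $\e$.

\smallskip
{\em Step 1: stray points have little influence.} We claim that for every quadratic $P$
\begin{equation}\label{stray}
\frac1n\sum_{y\in X\triangle Y_1}|P(y)|\leq o(1)\,\|P\| .
\end{equation}
If $j\neq l(i)$, then the $i$-th cell of $f$ has $\hat\gamma_j$-measure at most $\tau/\e$. So by \eqref{abs}
\begin{equation}\label{own}
\frac1n\sum_{y\in U_i\cap Y_j}|P(y)|\leq o(1)\,\|P\|_{\vp_j}.
\end{equation}
With $j=1$ this bounds the sum over $Y_1\setminus X$.

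The points of $X\setminus Y_1$ may lie very far from the first component, and for them we use (R3). By homogeneity let $\|P\|=1/(4r)$. Fix $i\in I$. Then $Q_i+P\in\B_{2r}$, so $f_ie^P=\zeta g$ for a normal density $g$ and a number $\zeta>0$. By Lemma \ref{hold} we have $\zeta\leq C$, and then $\Delta(g,\vp)\leq C$ by \eqref{jen}. For each $j\neq1$ choose an index $i_j$ with $l(i_j)=j$. If $y\in U_i\cap Y_j$, then $f_i(y)\geq f_{i_j}(y)$, and therefore
$$
P(y)\leq C+\ln\frac{g(y)}{\vp_j(y)}+\Big|\ln\frac{f_{i_j}(y)}{\vp_j(y)}\Big| .
$$
We sum this over the points of $U_i\setminus Y_1$ at which $P>0$, and divide by $n$. There are at most $\tau n$ of them. The first term contributes at most $C\tau$. The second contributes at most $\omega(\tau)+C\theta$, by (R3) with $l=1$. The third contributes $o(1)$ by \eqref{own}, because $\|\ln(f_{i_j}/\vp_j)\|_{\vp_j}\leq C$ by Lemma \ref{comp}a). Repeating the argument for $-P$ we get \eqref{stray}.

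\smallskip
{\em Step 2: the shake.} Let $(V_i)_{i\in I}$ be the cells of $(Q_i)_{i\in I}$. Then $U_i\subset V_i$, and by (R2)
$$
\gamma(V_i)\geq\hat\gamma_1(V_i)-\theta\geq\e-\tau-\theta\geq\e/2
$$
for small $\tau,\theta$. Let $\rho$ and $\kappa_0$ be the constants which Proposition \ref{key} gives for the parameters $r$, $\e/2$ and $\e\delta/2$. They do not depend on $\tau$ and $\theta$.

With probability at least $2^{-1/\e}(2\e)^2\kappa_0$ the shake selects the set $I$, both points $\xi_1,\xi_2$ come from the first component, and $A=A_z$ with $z$ as in Proposition \ref{key}. Assume that this happens, and let $Q'$ be the corresponding quadratics. Then $U_i^*=X\cap V_i^z$ for $i\in I$. By (R2), applied to the regions $V_i$ and $V_i\cap V_i^z$, the fraction of points which move is at most
$$
\tau+\sum_{i\in I}\hat\gamma_1(V_i\setminus V_i^z)\leq\tau+\frac1\e\Big(\frac{\e\delta}2+2\theta\Big),
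$$
which is at most $\delta$ for small $\tau,\theta$.

\smallskip
{\em Step 3: the cost.} Put $f_i'=w\vp e^{Q_i'}/Z$ for $i\in I$ and $f_i'=f_i/Z$ for $i\notin I$, where
$$
Z=1+w\sum_{i\in I}\int\big(e^{Q_i'}-e^{Q_i}\big)d\gamma .
$$
By Observation \ref{closed} this is a code. With $F=\sum_{i\in I}(\1_{V_i}Q_i-\1_{V_i^z}Q_i')$ we have
$$
H(U^*,f')-H(f)=\ln Z+\frac1n\sum_{y\in X}F(y).
$$
Since $|F|\leq\sum_{i\in I}(|Q_i|+|Q_i'|)$, by \eqref{stray} we can replace $X$ by $Y_1$ with an error $o(1)$. By (R2) the last term then becomes $w\int F\,d\gamma+o(1)$. Using $\ln Z\leq Z-1$ we arrive at
$$
h(U^*)-H(f)\leq w\big(J(V^z,Q')-J(V,Q)\big)+o(1)\leq-\e\kappa_0+o(1).
$$
We fix $\tau$ and $\theta$ so small that the right side is at most $-\e\kappa_0/2$, and take $\kappa=\kappa_0\min\{\e/2,\,2^{-1/\e}(2\e)^2\}$.
\end{proof}

\subsection{Hartigan's approach}

Hartigan's method transfers small parts of the data between clusters as long as the cost falls. If transfers of a fraction $\delta$ of the points are allowed, it cannot stop at a clustering of moderate cost which has a redundant cluster.

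\begin{corollary}\label{hart}
For all $L\geq0$, $\delta\in(0,\e/2]$ and $\alpha\in(0,1)$ there are $R$ and $C$, independent of the dimension, such that for an $R$-separated mixture \eqref{mix} and $n\geq CN^2\ln(2N)$ the following holds with probability at least $1-\alpha$.

Let $U$ be any partition of $Y$ into sets of at least $\e n$ points, with $h(U)\leq h_0+L$, whose cost cannot be decreased by moving at most $\delta n$ points between its clusters. Then $U$ has exactly $k_*$ clusters, and after renumbering it differs from $(Y_j)$ in at most $\delta n$ points.
\end{corollary}

\begin{proof}
We take $R$ and $\theta\leq\delta$ from Theorem \ref{land}, and $C$ from Proposition \ref{reg}. Then $\delta n\geq1$. By Observation \ref{cells}, applied to single points, $U$ consists of the clusters of its fitted code $f$. Thus $f$ is admissible and $H(f)=h(U)$, so case b) of Theorem \ref{land} is impossible.
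\end{proof}

\begin{remark}
The bound on the cost cannot be dropped, because the partition into one cluster is locally optimal for any data. But $L$ is arbitrary, so as the separation grows, the excess cost of every such local minimum with a wrong number of clusters tends to infinity.
\end{remark}

\subsection{Lloyd's algorithm}

To {\em prune} a code we repeat the following until the code is admissible: delete one density whose cluster has fewer than $\e n$ points, renormalize the weights, and recompute the clusters. Our algorithm prunes the initial code, and then repeats a round which consists of two steps:
\begin{itemize}
\item {\em Lloyd's step:} replace $f$ by the code fitted to its clusters, and prune it;
\item {\em shake:} draw a $\rho$-shake $U^*$ of $f$. If it moves at most $\delta n$ points and $h(U^*)<H(f)$, replace $f$ by the code fitted to $U^*$, and prune it.
\end{itemize}
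The algorithm does not know $k_*$ and never merges clusters. A cluster disappears only after its size has fallen below the threshold. A round takes $O(nN^2)$ arithmetic operations for the families considered in \cite{TS}, and for $\F=\G$ it is affine invariant.

Since no clusters are created, the initial code has to reach every component. We call $f$ an {\em $r$-cover} if for every $j$ there is $i$ with $\Delta(f_i,\vp_j)\leq r$. Its other densities are arbitrary. Pruning may increase the cost, and the next lemma controls this.

\begin{lemma}\label{prune}
For every $r$ there is $\ell(r)\geq0$ such that for a $\theta$-regular sample, pruning an $r$-cover gives a code of cost at most $h_0+\ell(r)$.
\end{lemma}

\begin{proof}
Suppose that we delete $f_i$ and that $\Delta(f_i,\vp_j)\leq r$. By (R1), at least a third of $Y_j$ lies in the other clusters. So for some $i'\neq i$ the region $W=\{f_{i'}\geq f_i\}$ has $\hat\gamma_j(W)\geq\e/3$, and by (R2) we have $\gamma_j(W)\geq\e/6$. By Lemma \ref{comp}a) the quadratic $Q=\ln(f_i/\vp_j)$ satisfies $\|Q\|_{\vp_j}\leq C(r)$. Thus by \eqref{jen}
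$$
\int\sqrt{f_{i'}\vp_j}\geq\int_We^{Q/2}d\gamma_j\geq c(r)>0 .
$$
Renormalization only increases $f_{i'}$. So after one deletion the code is an $r'$-cover, where $r'$ depends only on $r$ and $\e$.

There are at most $1/\e$ deletions, so the final code is an $r''$-cover, with $r''$ depending only on $r$ and $\e$. We code each $Y_j$ by an element $f_i$ of the final code with $\Delta(f_i,\vp_j)\leq r''$. By Lemma \ref{comp}a) and \eqref{abs} the cost is at most $h_0+2C(r'')$.
\end{proof}

\begin{theorem}\label{alg}
For all $r_0>0$, $\delta\in(0,\e/2]$ and $\alpha\in(0,1)$ there are $\rho,R,C$, depending only on $r_0,\delta,\alpha,\e$, such that the following holds in every dimension $N$ and for every Gaussian family. Let the mixture \eqref{mix} be $R$-separated, let $n\geq CN^2\ln(2N)$, and start the algorithm from any $r_0$-cover, which may depend on the sample. Then with probability at least $1-\alpha$, after $C$ rounds and after every later round, the code has exactly $k_*$ clusters, and up to renumbering they differ from $(Y_j)$ in at most $\delta n$ points.
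\end{theorem}

\begin{proof}
With the functions $r(\cdot)$ and $\ell(\cdot)$ of Lemmas \ref{pure} and \ref{prune} we define
$$
L_0=\ell(r_0),\qquad L_{t+1}=\max\{L_t,\ell(r(L_t))\},\qquad L=L_{\lceil1/\e\rceil}.
$$
These numbers depend only on $r_0$ and $\e$. We take $\rho,\kappa,\theta,R$ from Theorem \ref{land} for this $L$, with $R\geq R(L,\e)$. By Proposition \ref{reg} the sample is $\theta$-regular with probability at least $1-\alpha/2$. We assume that it is.

We claim that after $t$ of the steps have shortened the code, its cost is at most $h_0+L_t$. After the initial pruning this holds with $t=0$, by Lemma \ref{prune}. A step which changes an admissible code $f$ first replaces it by a code $f'$ fitted to a partition $U'$. The sets of $U'$ have at least $\e n/2$ points, and
$$
H(f')\leq H(U',f')\leq H(f)\leq h_0+L_t .
$$
If $f'$ is admissible, the cost has not increased. Otherwise $f'$ is an $r(L_t)$-cover by Lemma \ref{pure}, and after pruning it is shorter and has cost at most $h_0+L_{t+1}$. This proves the claim.

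Hence Theorem \ref{land} applies after every step. In particular the length, which never grows, stays at least $k_*$. Once it equals $k_*$, the clusters are as required from then on.

While the length exceeds $k_*$, each shake succeeds in the sense of Theorem \ref{land}b) with conditional probability at least $\kappa$. A successful shake is accepted, and either shortens the code or lowers its cost by at least $\kappa$. As long as the length is constant, the cost does not increase, and by Lemma \ref{pure}a) it lies between $h_0-4/\e$ and $h_0+L$. So there are at most
$$
D=\frac1\e\Big(\frac{L+4/\e}\kappa+1\Big)
$$
successful shakes. The expected number of shakes made while the length exceeds $k_*$ is therefore at most $D/\kappa$. By Markov's inequality, after $\lceil2D/(\kappa\alpha)\rceil$ rounds the length equals $k_*$ with probability at least $1-\alpha/2$.
\end{proof}

\begin{example}
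Divide each $Y_j$ in any way into parts of at least $\e n$ points. By Lemma \ref{pure}b) the fitted code is an $r_0$-cover, with $r_0$ depending only on $\e$. So the algorithm repairs every such over-segmentation, under a separation condition which does not depend on the dimension.

For a random start, let $\F=\G$, and suppose that the covariances of the components have eigenvalues in $[1/B,B]$. Take $f_i=\frac1k\Nor(x_i,\I)$, where $x_1,\ldots,x_k$ are distinct randomly chosen data points and $k\leq1/\e$. Some component receives no center with probability at most $k_*\exp(-k\min_jw_j)$. Outside this event and another one of probability at most $\alpha$, formula \eqref{bha} shows that $f$ is an $r_0$-cover with $r_0=r_0(N,B,\e,\alpha)$. For this start the constants of Theorem \ref{alg} depend on the dimension through $r_0$, but they still do not depend on the sample size.
\end{example}

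\end{document}
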